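# Column Thresholding for Sparse Spiked Wigner Models: A Short Proof of the Signal Strength Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Xian and Ying (2026) proved that column thresholding estimates an $s$-sparse unit vector $u\in\mathbb R^d$ from $Y=\beta uu^\top+W$ to accuracy $\zeta$ once $\beta\ge C\zeta^{-1}\|u\|_\infty^{-1}\sqrt{s\log d}$. We give a short, self-contained proof of this theorem, with a smaller constant and a smaller failure probability. One algebraic identity bounds every coordinate that the algorithm discards. It holds at every signal strength, so we never have to show that a good column was selected. The only probabilistic tools are the scalar Gaussian tail bound and a union bound. The same argument gives their guarantees for support recovery, for the normalization variant and for the truncated power method, the last two in stronger form.

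## 1. Introduction

This paper concerns the estimation of a unit vector $u\in\mathbb R^d$ with at most $s$ nonzero entries from one observation

$$Y=\beta uu^\top+W. \tag{1}$$

Here $\beta>0$, and $W\sim\mathrm{GOE}(d)$ means that $W=(A+A^\top)/\sqrt2$ for a matrix $A$ of independent standard Gaussians.

**The signal strength guarantee** Column thresholding picks the column of $Y$ with the largest diagonal entry, keeps the $s$ positions where that column is largest in magnitude, and computes a leading eigenvector on those positions. The main result of Cai, Xian and Ying (2026), cited below as CXY, is their Theorem 2.2. For $\zeta\in(0,1]$, it states that the output is within distance $\zeta$ of $\pm u$, with probability at least $1-1.6d^{-1}$, whenever

$$\beta\ge C_1\zeta^{-1}\|u\|_\infty^{-1}\sqrt{s\log d}. \tag{2}$$

Their Remark A.7 gives $C_1\approx82.3$.

**Earlier analyses** The column selection rule comes from sparse phase retrieval (Wu & Rebeschini, 2021; Cai et al., 2023) and was adapted to spiked covariance matrices by Cai et al. (2025). Two lines of analysis are closest to ours.

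*Separation arguments.* The proof in CXY is the only earlier proof of the theorem that we know. It first shows that the selected index carries an entry of size at least $\|u\|_\infty/2$. It then splits the support into large and small entries, separates the large ones from the noise, and sums over the possible selected indices. A covering argument and an eigenvector perturbation lemma complete it. Quoting standard theorems for these last two steps would shorten the text, but would leave the separation argument in place.

*Uniform noise events.* For a different algorithm in the covariance model, Xu et al. (2025) bound all principal submatrices of the noise on one event and then argue deterministically, with a Davis–Kahan step and a reselection lemma. We borrow their use of one event. Submatrix bounds of this kind are usually obtained from a random matrix theorem and a union bound over supports (e.g., Kumar et al., 2026, Corollary 1).

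**Our contributions** The complete proof of the main theorem is in Appendices A.1–A.4.

- We remove the separation argument. Proposition 2.1 replaces it by an identity that needs no lower bound on $\beta$ or on the selected entry of $u$.
- We bound the submatrices of $W$ by rounding an eigenvector to integers. The union bound over $\mathbb Z^d$ factorizes, so no covering number or count of supports is needed.
- We compare the output directly with $u$ through its eigenvalue equation. This needs no bound on the other eigenvalues and no smallness hypothesis.

| Task | CXY | This paper |
|---|---|---|
| Show that the selected entry is large | Lemma A.5 | Not needed |
| Bound the discarded part of $u$ | Lemma A.6 | Identity (8) |
| Bound submatrices of $W$ | Lemma A.3 and a quoted covering bound | Rounding and the sum (6) |
| Analyze the eigenvector | Lemma A.4 and a further maximization | Equation (9) |

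Two of these steps adapt classical ideas. Lattice discretization of spectral norms appears in Friedman et al. (1989) and Feige & Ofek (2005), and powers of a theta series are a standard way to count lattice points (Mazo & Odlyzko, 1990). The eigenvector step is a rank-one form of the residual argument of Davis & Kahan (1970). We prove what we use and assume no result from any cited paper.

**Notations:** Throughout, $d\ge2$ and $1\le s\le d$; the guarantees of CXY are vacuous for $d=1$. The support of $u$ is $\mathcal T$. We write $\|\cdot\|$ for the Euclidean and spectral norms. For $S\subseteq[d]$, the vector $a_S$ and the matrix $B_S$ are obtained by zeroing the entries outside $S$ and $S\times S$, respectively. The error is measured by $\operatorname{dist}(a,b)=\min\{\|a-b\|,\|a+b\|\}$. Theorems carry the same numbers as their counterparts in CXY.

## 2. Column thresholding

We recall the two estimators of CXY, isolate the property of their support estimate that we need, and then state the guarantees.

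### 2.1. Algorithm

**Algorithm 1** (Column Thresholding)

1. Choose $i_0$ maximizing $Y_{ii}$.
2. Let $\widehat{\mathcal T}$ consist of $s$ indices $i$ with the largest values of $|Y_{ii_0}|$.
3. Return a unit leading eigenvector $\hat u$ of the $\widehat{\mathcal T}\times\widehat{\mathcal T}$ block of $Y$, extended by zeros.

**Algorithm 2** (Normalization Variant)

Perform steps 1 and 2, put $y=(Ye_{i_0})_{\widehat{\mathcal T}}$, and return $\hat u_{\rm nv}=y/\|y\|$.

Ties may be broken arbitrarily. Both algorithms discard only small coordinates of $u$.

**Proposition 2.1.** *In (1), let $\beta>0$ be arbitrary, and let $W$ be any symmetric matrix with $|W_{ij}|\le\tau$ for all $i,j$. Then*

$$|u_i|\le\frac{4\tau}{\beta\|u\|_\infty}\qquad\text{for every } i\notin\widehat{\mathcal T}.$$

The proof is in Appendix A.3. It applies even if $i_0$ lies outside the support of $u$.

### 2.2. Theoretical analysis

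#### 2.2.1. Estimation error

**Theorem 2.2.** *Let $W\sim\mathrm{GOE}(d)$. With probability at least $1-3d^{-2}$, simultaneously for all $s$, all $s$-sparse unit vectors $u$ and all $\beta>0$, Algorithm 1 satisfies*

$$\operatorname{dist}(u,\hat u)\le\frac{80\sqrt{s\log d}}{\beta\|u\|_\infty}.$$

*In particular, (2) with $C_1=80$ implies $\operatorname{dist}(u,\hat u)\le\zeta$ on this event.*

The proof is in Appendix A.4. Since $3d^{-2}\le1.5d^{-1}$, this contains the main theorem of CXY, including its explicit constant.

**Theorem 2.3.** *In model (1), let $\zeta\in(0,1]$ and $\beta\ge29\,\zeta^{-1}\|u\|_\infty^{-1}\sqrt{s\log d}$. Then Algorithm 2 satisfies $\operatorname{dist}(u,\hat u_{\rm nv})\le\zeta$ with probability at least $1-d^{-2}$.*

The proof is in Appendix A.5. The corresponding condition in CXY has $\zeta^{-2}$ in place of $\zeta^{-1}$.

#### 2.2.2. Support recovery

**Theorem 2.4.** *In model (1), suppose that $|\mathcal T|=s$ and that $|u_i|\ge\theta/\sqrt s$ on $\mathcal T$, where $\theta>0$. If $\beta\ge14\,\theta^{-1}\|u\|_\infty^{-1}\sqrt{s\log d}$, then $\widehat{\mathcal T}=\mathcal T$ with probability at least $1-d^{-1}$.*

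Appendix A.6 derives this directly from Proposition 2.1.

## 3. Truncated power method

CXY refine $u^0=\hat u$ by the iteration of Yuan & Zhang (2013),

$$u^t=\frac{\mathcal H_k(Yu^{t-1})}{\|\mathcal H_k(Yu^{t-1})\|},$$

where $\mathcal H_k$ keeps $k$ entries of largest magnitude and sets the others to zero.

**Theorem 3.1.** *In model (1), let $k\ge s$, $\zeta\in(0,1]$ and*

$$\beta\ge\max\Big\{80\|u\|_\infty^{-1}\sqrt{s\log d},\ 120\,\zeta^{-1}\sqrt{k\log d}\Big\}.$$

*With probability at least $1-3d^{-2}$, we have $\operatorname{dist}(u,u^t)\le\zeta$ for every $t\ge1$.*

The proof is in Appendix A.7. Applying the theorem with $\zeta/2$ gives the bound $\eta^t\operatorname{dist}(u,u^0)+h\zeta$ of CXY, with $h=1/2$ and any $\eta\in(0,1)$. It also allows $k=s$, whereas their Remark A.11 requires $k>49s$. That one iteration suffices was shown in the covariance model by Xu et al. (2025, Theorem 2).

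## 4. Conclusions

The guarantee for column thresholding follows from a bound on the noise, an identity for the discarded coordinates, and the eigenvalue equation. The last two steps are deterministic and hold at every signal strength. Gaussianity enters only through scalar tail bounds for $W_{ij}$ and $z^\top Wz$, so the proof applies to any symmetric noise satisfying the same bounds.

## A. Proofs

Appendices A.1–A.4 prove the main theorem, and Appendices A.5–A.7 prove the other three. We write $m=\|u\|_\infty\in(0,1]$.

### A.1. Auxiliary Facts

A centered Gaussian variable $X$ of variance at most $2$ satisfies

$$\mathbb P(|X|>t)\le e^{-t^2/4}\qquad(t\ge0). \tag{3}$$

Indeed, its density obeys $f(t+x)\le e^{-t^2/4}f(x)$ for $x\ge0$.

Let $\angle(a,b)\in[0,\pi/2]$ be the angle between the lines spanned by $a$ and $b$. The distance from $a$ to the line $\mathbb Rb$ is $\|a\|\sin\angle(a,b)$. Hence, if $\|a-b\|<\|a\|$, then $b\ne0$ and

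$$\sin\angle(a,b)\le\|a-b\|/\|a\|. \tag{4}$$

For unit vectors, the inequality $2-2\cos\varphi\le2\sin^2\varphi$ on $[0,\pi/2]$ gives

$$\operatorname{dist}(a,b)\le\sqrt2\,\sin\angle(a,b). \tag{5}$$

### A.2. Technical Lemma

**Lemma A.1.** *Let $\tau=4\sqrt{\log d}$. With probability at least $1-3d^{-2}$, we have $|W_{ij}|\le\tau$ for all $i,j$ and $\|W_S\|\le3\tau\sqrt{|S|}$ for all $S\subseteq[d]$.*

*Proof.* By (3), some entry exceeds $\tau$ in magnitude with probability at most $d^2\cdot d^{-4}=d^{-2}$. For fixed $z\ne0$, the variable $z^\top Wz/\|z\|^2=\sqrt2\,z^\top Az/\|z\|^2$ is $\mathcal N(0,2)$. So the probability that $|z^\top Wz|>\tau\|z\|^3$ for some $z\in\mathbb Z^d$ is at most

$$\sum_{z\in\mathbb Z^d\setminus\{0\}}d^{-4\|z\|^2}=\Big(\sum_{n\in\mathbb Z}d^{-4n^2}\Big)^d-1\le(1+3d^{-4})^d-1\le4d^{-3}\le2d^{-2}. \tag{6}$$

Here we used $e^t-1\le4t/3$ for $t=3d^{-3}\le3/8$. Suppose that neither failure occurs.

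For nonempty $S$, take an eigenvector $x$ of $W_S$, supported in $S$, with eigenvalue $\pm\|W_S\|$ and length $\sqrt{|S|}$. Round its entries to the nearest integers. The resulting vector $z$ is supported in $S$ and satisfies $\|z-x\|\le\|x\|/2$. Thus $0<\|z\|\le\frac32\sqrt{|S|}$, and $\sin^2\angle(x,z)\le1/4$ by (4). Split $z$ along $\mathbb Rx$ and $x^\perp$, which are both invariant under $W_S$. This gives

$$\Big(\frac34-\frac14\Big)\|W_S\|\,\|z\|^2\le|z^\top Wz|\le\tau\|z\|^3 .$$

Therefore $\|W_S\|\le2\tau\|z\|\le3\tau\sqrt{|S|}$. $\square$

### A.3. Proof of Proposition 2.1

*Proof.* Fix $i\notin\widehat{\mathcal T}$. Among the $s+1$ indices in $\widehat{\mathcal T}\cup\{i\}$, some $j$ has $u_j=0$, and so $|Y_{ii_0}|\le|Y_{ji_0}|\le\tau$. The choice of $i_0$ gives $Y_{i_0i_0}\ge\beta m^2-\tau$. Removing the noise from $Y_{ii_0}$ and $Y_{i_0i_0}$, we obtain

$$\beta|u_iu_{i_0}|\le2\tau,\qquad \beta(m^2-u_{i_0}^2)\le2\tau. \tag{7}$$

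Since $|u_i|$ and $|u_{i_0}|$ are at most $m$,

$$\beta m^2|u_i|=\beta(m^2-u_{i_0}^2)\,|u_i|+\beta|u_iu_{i_0}|\,|u_{i_0}|\le4\tau m. \tag{8}$$

Divide by $\beta m^2$. $\square$

### A.4. Proof of Theorem 2.2

*Proof.* Work on the event of Lemma A.1, which does not depend on $s$, $u$ or $\beta$. Let $r=u-u_{\widehat{\mathcal T}}$. This vector has at most $s$ nonzero entries, so Proposition 2.1 and Lemma A.1 give

$$\varepsilon:=\beta\|r\|+\|W_{\widehat{\mathcal T}}\|\le\frac{4\tau\sqrt s}{m}+3\tau\sqrt s\le\frac{7\tau\sqrt s}{m}.$$

Let $\lambda$ be the eigenvalue of $Y_{\widehat{\mathcal T}}=\beta u_{\widehat{\mathcal T}}u_{\widehat{\mathcal T}}^\top+W_{\widehat{\mathcal T}}$ belonging to $\hat u$. Maximizing the quadratic form over unit vectors supported in $\widehat{\mathcal T}$, and using $\|r\|\le1$, we get

$$|\lambda|\ge\beta(1-\|r\|^2)-\|W_{\widehat{\mathcal T}}\|\ge\beta-\varepsilon .$$

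Since $\hat u$ is supported in $\widehat{\mathcal T}$, its eigenvalue equation reads

$$\lambda\hat u-\beta\langle u,\hat u\rangle u=W_{\widehat{\mathcal T}}\hat u-\beta\langle u,\hat u\rangle r. \tag{9}$$

The right side has norm at most $\varepsilon$, so $\lambda\hat u$ lies within $\varepsilon$ of the line $\mathbb Ru$. With $\varphi=\angle(u,\hat u)$, this says $|\lambda|\sin\varphi\le\varepsilon$. Hence $\beta\sin\varphi\le(|\lambda|+\varepsilon)\sin\varphi\le2\varepsilon$, and (5) yields

$$\operatorname{dist}(u,\hat u)\le\frac{2\sqrt2\,\varepsilon}{\beta}\le\frac{56\sqrt2\,\sqrt{s\log d}}{\beta m}\le\frac{80\sqrt{s\log d}}{\beta m}.\qquad\square$$

*Remark* A.2. The proof is valid whether "leading" refers to the largest eigenvalue or to the eigenvalue of largest magnitude.

### A.5. Proof of Theorem 2.3

*Proof.* With probability at least $1-d^{-2}$, all entries of $W$ are at most $\tau=4\sqrt{\log d}$ in magnitude. Replacing $u$ by $-u$ if necessary, assume $u_{i_0}\ge0$. We compare $y$ with $\beta mu$. For $i\in\widehat{\mathcal T}$, the second inequality in (7), which uses only the choice of $i_0$, gives

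$$|y_i-\beta mu_i|\le\beta(m-u_{i_0})m+\tau\le\beta(m^2-u_{i_0}^2)+\tau\le3\tau .$$

Outside $\widehat{\mathcal T}$, the difference has at most $s$ nonzero entries, each of magnitude at most $4\tau$ by Proposition 2.1. Thus

$$\|y-\beta mu\|\le\sqrt{9s\tau^2+16s\tau^2}=20\sqrt{s\log d}\le\tfrac{20}{29}\,\zeta\beta m .$$

By (4) and (5), $y\ne0$ and $\operatorname{dist}(u,\hat u_{\rm nv})\le\frac{20\sqrt2}{29}\zeta\le\zeta$. $\square$

### A.6. Proof of Theorem 2.4

*Proof.* By (3), all entries of $W$ are at most $\sqrt{12\log d}$ in magnitude with probability at least $1-d^{-1}$. Proposition 2.1 then gives $|u_i|\le\frac{4\sqrt{12}}{14}\,\theta/\sqrt s<\theta/\sqrt s$ for every $i\notin\widehat{\mathcal T}$. Hence $\mathcal T\subseteq\widehat{\mathcal T}$, and both sets have $s$ elements. $\square$

### A.7. Proof of Theorem 3.1

We use the nearest-point comparison familiar from iterative hard thresholding (Blumensath & Davies, 2009).

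*Proof.* Work on the event of Lemma A.1, on which Appendix A.4 gives $\operatorname{dist}(u,u^0)\le1$. By induction, it suffices to show that one iteration sends any $k$-sparse unit vector $w$ with $\operatorname{dist}(u,w)\le1$ to within distance $\zeta$ of $\pm u$.

Put $a=\beta\langle u,w\rangle u$ and $b=\mathcal H_k(Yw)$. Since $|\langle u,w\rangle|\ge1/2$, we have $\|a\|\ge\beta/2$. Let $S$ be the union of the supports of $u$, $w$ and $b$, so that $|S|\le3k$. The vector $b$ is a nearest $k$-sparse vector to $Yw$, the vector $a$ is $k$-sparse, and both vanish outside $S$. Therefore

$$\|b-(Yw)_S\|\le\|a-(Yw)_S\|=\|W_Sw\|\le3\tau\sqrt{3k}.$$

It follows that $\|a-b\|\le24\sqrt{3k\log d}\le\frac{2\sqrt3}{5}\zeta\|a\|$. By (4) and (5), $b\ne0$ and $\operatorname{dist}(u,b/\|b\|)\le\frac{2\sqrt6}{5}\zeta\le\zeta$. $\square$
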